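# Capturing Poisson Events under Any Norm Constraint: Minimax Regret up to Logarithms via Sparse Shattering

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many events of a Poisson process must be missed when $M$ sensors move among $N$ plots for $T$ rounds, or when a survey with the same budget may visit each parcel of land only once. The rate depends on a known plot covariate. Up to a baseline and constant factors, it ranges over an *arbitrary* bounded, symmetric, convex class, such as a kernel ball. For every such class, all $N\ge 2M$ and all $T$, we determine the minimax regret against the best $M$ plots in hindsight, in the worst case over covariates and up to polylogarithmic factors. The answer is given by the *sparse shattering height*: how tall $D$ almost disjoint bumps can be if a random fraction $M/N$ of them must fit into the class at once. Up to the same factors, this height gives the regret in expected counts, within an additive $\sqrt T$ per sensor, and the error of identifying the best plots from $B$ observations, within an additive $B^{-1/2}$. We evaluate it for all bounded kernels and for Sobolev balls of continuous functions with integer smoothness. The regret can be polynomially below the information-gain rate. Our policy is not computationally efficient.

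## 1. Introduction

Adaptive sensing of Poisson processes arises in ecology, surveillance and transport. Mutný and Krause (2021) model the unknown rate as a member of a reproducing kernel Hilbert space (RKHS) and bound the number of missed events through the information gain. They also introduce one-off costs, which their regret theorem does not cover, and one of their experiments dispatches several sensors to distinct places. In both situations the learner has to find *many* good places. We ask which property of the model decides how hard this is.

As a running example, take a reserve divided into $N$ plots, each with a known elevation and slope, and $M$ camera traps. With one trap, a single overlooked hot spot can cost a constant fraction of all sightings, so the rate must be learned uniformly. With traps on half of the plots, it is enough to be right on average. Between these extremes, the learner may overlook hot spots, but only on a small fraction of the plots.

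We show that there is essentially one obstruction over this whole range. It is a family of bumps, of which a random fraction $M/N$ can be switched on without leaving the model. Such families are a familiar source of lower bounds. Our main result is the converse: for every bounded symmetric convex model, the absence of such a family yields a policy with matching hindsight regret, up to logarithms.

## 2. Background

The domain consists of $N$ plots with known covariates $x_1,\dots,x_N$ in a set $\mathcal X$. Repetitions are allowed, and we call this list the *layout*. The Poisson process has constant intensity $\lambda_i=\lambda(x_i)\in[0,1]$ on plot $i$. An *observation* of plot $i$ is an independent $\mathrm{Poisson}(\lambda_i)$ count. Event locations inside a plot carry no further information.

### 2.1. Sensing Problem: Capturing Events in Many Places

Fix integers $M\ge1$, $N\ge 2M$ and $T\ge1$. Let $K=N/M$, and let $B=MT$ be the budget.

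**Actions** We treat two protocols together.

- *Fleet:* in each of $T$ rounds, the learner observes $M$ distinct plots.
- *One-off:* each plot consists of $T$ parcels of unit area. The learner observes $B$ parcels sequentially, and none twice.

Every fleet policy is also a one-off policy.

**Count-Regret** Let $Z_i\sim\mathrm{Poisson}(T\lambda_i)$ be the total number of events in plot $i$, whether seen or not, and let $Z$ be the number captured. The *count-regret* and the *hindsight regret* are
$$R=T\max_{|A|=M}\sum_{i\in A}\lambda_i-\mathbb E Z,\qquad R^+=\mathbb E\max_{|A|=M}\sum_{i\in A}Z_i-\mathbb EZ .$$
For a fleet, $R$ is the count-regret of Mutný and Krause (2021). For one-off costs they compare each step with the best remaining region, whereas we compare with the best whole survey.

**Identification** In a third protocol, the learner makes $B$ observations without restriction, for any integer $B\ge1$, and then names $M$ plots. Its error $r$ is the expected gap between the average rate of the best $M$ plots and that of the named plots.

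**Minimax values** For a model class $\mathcal F$, let
$$R_*=\sup_{\text{layout}}\ \inf_{\text{policy}}\ \sup_{\lambda\in\mathcal F}R,$$
and define $R^+_*$ and $r_*$ in the same way.

**Challenges** **1)** Confidence bands that hold on all plots are too wide for our purpose, while bounds on the mean squared error allow too many missed plots. **2)** A general norm offers no ridge estimator and no confidence ellipsoid. **3)** A hard estimation problem need not be a hard sensing problem, because an adaptive learner may find a few very informative plots.

### 2.2. Contributions

**1)** We introduce the sparse shattering height $\alpha(D,\pi)$ and the rate
$$\Psi=\max_{1\le D\le N}\ \min\Big\{B\,\alpha(D,1/K),\ \sqrt{BD}\Big\}.\tag{1}$$
**2)** For every model satisfying Assumption 1, we prove that $R_*^+$ equals $\Psi+M\sqrt T$ up to polylogarithmic factors, in both protocols. **3)** Up to the same factors, $R_*$ equals $\Psi$ within an additive $M\sqrt T$, and $Br_*$ equals $\Psi$ within an additive $\sqrt B$. **4)** We compute $\Psi$ for every bounded kernel, with no finite-rank assumption, and for Sobolev balls $W^{s,p}$ with integer $s>d/p$.

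## 3. Modeling and Algorithmic Protocol

**Assumption 1** (Norm constraint)**.** *There is a convex class $\mathcal G=-\mathcal G$ of functions $\mathcal X\to[-1,1]$ such that the class $\mathcal F$ of rates $\mathcal X\to[0,1]$ satisfies $\frac12+\frac14\mathcal G\subseteq\mathcal F$ and $\mathcal F-\mathcal F\subseteq2\mathcal G$.*

One example is $\mathcal F=\frac12+\frac12\mathcal G$. Another is the set of nonnegative members of $\mathcal G$, provided that $1\in\mathcal G$. We assume no smoothness, rank or entropy condition.

**Algorithm Protocol** By the minimax theorem, it suffices to do well under each finitely supported prior on $\mathcal F$. Algorithm 1 keeps an interval for every plot and shortens it by comparing the rate with its midpoint. Some comparisons will be wrong. A wrong answer at margin $a$ costs at most $a$ per round, so the permitted error frequency is proportional to $1/a$.

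> **Algorithm 1** CAPTURE-BISECT
>
> **Require:** prior, size $D$, resolution $\varepsilon$. Stop whenever the horizon is reached.
>
> 1. Make every plot active, with interval $[0,1]$. Set $\ell=1$ and $M'=M$.
> 2. **While** $\ell/4\ge\varepsilon$:
>    - Set $a=\ell/4$ and $\pi=\varepsilon/(aK)$.
>    - Compare every active plot with the midpoint of its interval (Corollary 1). Keep one sensor on each accepted plot and the $M'$ free sensors on active plots.
>    - Keep the lower three quarters of the interval after the answer "low", and the upper three quarters after "high". Set $\ell\leftarrow3\ell/4$.
>    - Let $t$ be the $M'$-th largest left endpoint among active plots. Accept active plots with left endpoint above $t+\ell$ and reject those with left endpoint below $t-\ell$. Both become inactive. Reduce $M'$ by the number newly accepted.
> 3. Sense the accepted plots and any $M'$ active plots.

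**Organization** Section 4 defines sparse shattering. Section 5 shows that it is the only obstacle to reliable comparisons. Sections 6 and 7 give the regret bounds and their applications. All proofs are in the appendices. We write $c,C$ for positive absolute constants, $\lesssim$ for inequality up to such a constant, and $|\cdot|$ for the Euclidean norm of a vector.

## 4. Sparse Shattering

For $x\in\mathcal X^D$ and $v\in\mathbb R^D$, let
$$\|v\|_x=\inf\{t>0:\ v=t\,(g(x_1),\dots,g(x_D))\text{ for some }g\in\mathcal G\}.$$
This is a norm on the subspace where it is finite, and it dominates the maximum norm. A *pattern of density $\pi$* is a random vector $z$ with independent entries, equal to $+1$ and $-1$ with probability $\pi/2$ each and to $0$ otherwise.

### 4.1. Bump Systems

**Definition 1.** *A bump system of size $D$, height $h>0$ and density $\pi$ consists of points $x\in\mathcal X^D$ and vectors $v_1,\dots,v_D\in\mathbb R^D$ such that*

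*(i) $v_j(j)=h$ and $\sum_{i\ne j}v_i(j)^2\le h^2/4$ for every $j$;*

*(ii) $\|v_i\|_x\le1$ for every $i$, and $\mathbb E\|\sum_iz_iv_i\|_x\le1$ for a pattern $z$ of density $\pi$.*

*The sparse shattering height $\alpha(D,\pi)$ is the supremum of such $h$, or $0$ if there is none.*

For $\pi\le1/D$, the bumps need only fit into the class one at a time, as in the star number. For $\pi=1$, they must fit all at once with random signs, in the spirit of fat-shattering.

**Lemma 1.** *(a) A bump system remains one when restricted to a subset of its indices, scaled down, or considered at a smaller density. It is always one at density $1/D$.*

*(b) For every integer $m\ge1$, $\alpha(D,\pi)\ge\alpha(D,\pi/m)/m$.*

*(c) Suppose that $\sum_j\sum_{i\ne j}v_i(j)^2\le\kappa h^2D$, and let $0<\eta\le2\kappa$. Then some set $I$ of at least $\eta D/(4\kappa)$ indices satisfies $\sum_{i\in I\setminus\{j\}}v_i(j)^2\le\eta h^2$ for all $j\in I$.*

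### 4.2. Linearization

Our analysis will produce a member of the class that correlates with a pattern but depends on it in an uncontrolled, nonlinear way. Symmetry and convexity let us extract its linear part. This resolves the third challenge, since in a bump system no point is very informative.

**Lemma 2.** *Let $x\in\mathcal X^n$, $b>0$ and $\kappa\ge1$, and let $z$ have density $\pi\in(0,\frac12]$. Suppose that $G:\{-1,0,1\}^n\to\mathbb R^n$ satisfies $\|G\|_x\le2$ everywhere, and*
$$\mathbb E\Big[\langle G(z),z\rangle-\frac{|G(z)|^2}{2\kappa b}\Big]\ge\frac{b\pi n}2 .\tag2$$
*Then there is a bump system of density $\pi$, size at least $n/(256\kappa^2)$ and height $b/(48\lceil\log_22n\rceil^2)$.*

## 5. Confidence Statements

Fix a margin $a\in(0,1]$, a density $\pi\in(0,\frac12]$, an integer $D\ge1$ and a number $L\ge\log(eD/(a\pi))$. With sufficiently large constants, put
$$n=\lceil CL^{14}D\rceil,\qquad J=\lceil CL^{17}\rceil,\qquad\tau=\lceil CL/a^2\rceil .$$
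Let $U$ be a set of plots with thresholds $\theta_i\in[0,1]$. A *batch* draws $n$ plots from $U$ independently and uniformly, and takes $2\tau$ observations for each draw.

Let $\bar y$ be the mean of $\tau$ independent $\mathrm{Poisson}(u)$ counts, and define
$$\psi_i^+(u)=\mathbb P(\bar y>\theta_i+a/2),\qquad\psi_i^-(u)=\mathbb P(\bar y<\theta_i-a/2).$$
Write $p_i^\pm$ for the posterior mean of $\psi_i^\pm(\lambda_i)$. Plot $i$ is *ambiguous* if both $p_i^+\ge\pi$ and $p_i^-\ge\pi$.

**Theorem 1.** *Under Assumption 1, suppose that $\alpha(D,\pi)\le ca/L^5$. For every finitely supported prior on $\mathcal F$, every $U$ and all thresholds, there is a $k<J$ such that, after $k$ batches, the expected number of ambiguous plots is at most $|U|/2$.*

The number of observations depends on $\pi$ only through $D$ and logarithms. In the proof, we find a time at which one more batch barely changes the posterior of a fresh plot. Rare surprises at different plots are then almost independent, so they form a pattern. An entropy bound shows that revealing this pattern moves the posterior mean by little in Euclidean norm. Ambiguity forces the move to correlate with the pattern, and Lemma 2 then produces bumps.

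Call the answer "low" *wrong* if $\lambda_i>\theta_i+a$, and the answer "high" *wrong* if $\lambda_i<\theta_i-a$.

**Corollary 1.** *Under the conditions of Theorem 1, all plots in $U$ can be answered with at most $3\pi|U|$ wrong answers in expectation. The procedure uses at most $CL^{18}$ batches, each drawn from a set of more than $n$ plots, and $\tau$ observations of each of at most $n$ further plots. If $|U|\le n$, the condition on $\alpha$ is not needed.*

## 6. Regret Analysis

From now on $L=2\log(eNB)$, and $\Psi$ is as in (1).

### 6.1. Regret Bound

**Theorem 2.** *Under Assumption 1, for all $N\ge2M$ and $T\ge1$, in both the fleet and the one-off protocol,*
$$c\,(\Psi+M\sqrt T)\ \le\ R_*^+\ \le\ CL^{18}(\Psi+M\sqrt T),\tag3$$
$$c\,\Psi-C\sqrt B\ \le\ R_*\ \le\ CL^{18}(\Psi+M\sqrt T).\tag4$$
*For identification with any budget $B\ge1$,*
$$c\,\Psi-C\sqrt B\ \le\ B\,r_*\ \le\ CL^{18}(\Psi+\sqrt B).\tag5$$
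*The constants do not depend on the class.*

### 6.2. Interpretation

The two terms in (1) balance at an *effective number of plots* $D_*=\Psi^2/B$. This is roughly the largest number of bumps that can be tall enough to be just detectable when the budget is spread evenly over them. Up to logarithms, the hindsight regret is
$$\sqrt{MT\max(M,D_*)}.$$
Without structure, $D_*=\min(N,B)$, and we recover the semi-bandit rate $\min\{MT,\sqrt{MNT}\}$.

The term $M\sqrt T$ reflects the Poisson fluctuations of the plot totals, which no learner can predict. Once $D_*\ge CM$, it is dominated, and (4) also determines the count-regret. For a particular layout, the upper bounds can be applied with $\mathcal X$ equal to the set of its covariates.

## 7. Applications

**Kernels** Let $\mathcal G$ be the unit ball of the RKHS of a kernel with $k(x,x)\le1$. Let $\mu(D)$ be the supremum, over $D$ points, of the smallest eigenvalue of their Gram matrix.

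**Proposition 1.** *For every such kernel, up to absolute constants,*
$$\Psi\asymp\max_{D\le N}\min\bigg\{B\sqrt{\frac{\mu(D)}{\max(1,D/K)}},\ \sqrt{BD}\bigg\}.$$

Since $\mu\le1$, this gives $\Psi\lesssim K^{1/4}B^{3/4}$, even for kernels whose information gain grows linearly.

**Sobolev balls** Let $\mathcal X=[0,1]^d$, let $1\le p<\infty$, and let $s>d/p$ be an integer. Let $\mathcal G$ consist of the continuous $g$ with $\|g\|_\infty\le1$ and $|g|_{s,p}\le1$, where $|g|_{s,p}$ is the $L^p$ norm of the weak derivatives of order $s$.

**Proposition 2.** *With constants depending on $s,p,d$, we have $\alpha(D,\pi)\asymp D^{-s/d}\min(D,1/\pi)^{1/p}$. Consequently,*
$$D_*\asymp\min\Big\{N,\ \ (BK^{2/p})^{\frac d{2s+d}},\ \ B^{\frac d{2s+d-2d/p}}\Big\}.$$

For $p=2$, the last term is the order of the Matérn information gain $\gamma_B$, up to logarithms. The middle term can be polynomially smaller. For example, take $d=s=1$, $p=2$, $M=m^4$, $N=m^7$ and $T=m^8$. Both minimax regrets are then $m^{8.5}$ up to logarithms. In comparison, $\sqrt{B\gamma_B}$ is of order $m^9$, and $\sqrt{BN}=m^{9.5}$.

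## 8. Related Work

**Adaptive Sensing** Grant et al. (2019; 2020) study sensor placement on a line, and Mutný and Krause (2021; 2022) use kernel models. Dimension-free Bernstein confidence sets have since been developed by Akhavan et al. (2025) and Metelli et al. (2025). For one sensor, regret $\sqrt{T\gamma_T}$ is attainable up to logarithms (Valko et al., 2013; Camilleri et al., 2021), and Ma and Scarlett (2026) prove a general lower bound of that order. For many sensors and no structure, see Kveton et al. (2015) on regret and Zhou et al. (2014) on identification.

**Sensing without Replacement** Vanchinathan et al. (2015) bound the regret of one-off selection by a log-determinant of the kernel matrix. Gaucher (2020) finds rates that are sharp up to logarithms for a scalar covariate, under Lipschitz and margin conditions. Both allow every item its own covariate. That is the case $T=1$, where the upper bound in (4) is uninformative.

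**General Classes** The endpoints of our scale correspond to fat-shattering (Alon et al., 1997) and to the star number (Hanneke and Yang, 2015; Foster et al., 2021). Decision-estimation bounds for convex models (Foster et al., 2022) leave a gap governed by the logarithm of the number of decisions, here about $M\log K$. In contextual bandits, Foster and Rakhlin (2020) characterize rates by metric entropy when there are few actions, and note that their dependence on the number of actions can be loose for specific classes. The lower bound of Abe and Long (1999) for linear models, with one good alternative among many, is a precursor of ours.

**Techniques** Passing to a prior follows Bubeck et al. (2015), and accepting and rejecting follows Bubeck et al. (2013). Abstaining while allowing rare errors is confidence-rated prediction (Zhang and Chaudhuri, 2014). The proof of Theorem 1 adapts the pinning argument of Montanari (2008) and Raghavendra and Tan (2012), the coupling of Marton (1986), and the link between information and conditional means of Guo et al. (2008). Lemma 2 rests on a sparse version of Pisier's bound for the Rademacher projection (Pisier, 1989). See Eskenazis and Ivanisvili (2020) for related uses of polynomial inequalities.

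## 9. Future Work and Conclusion

**Future Work** We do not determine the count-regret when it is below $M\sqrt T$. Our lower bound chooses the layout, and the characterization needs symmetry. The policy uses exact posteriors under a least favorable prior, so an efficient version remains open. We have not optimized the exponent 18.

**Conclusion** For every bounded symmetric convex model, one geometric quantity determines the worst-case hindsight regret of capturing Poisson events up to logarithms, both for a fleet and under one-off costs. It depends on the fraction of the domain that can be covered, and it can be polynomially smaller than the information gain suggests.

## Appendix A. Sparse Shattering: Proofs

The map $(t_i)\mapsto\mathbb E\|\sum t_iz_iv_i\|_x$ is convex and invariant under sign changes. This gives the contraction inequality
$$\mathbb E\Big\|\sum t_iz_iv_i\Big\|_x\le\max_i|t_i|\cdot\mathbb E\Big\|\sum z_iv_i\Big\|_x.\tag6$$

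### A.1. Proof of Lemma 1

(a) Deleting coordinates does not increase the norm, so (6) covers restriction and scaling. A pattern of smaller density arises by erasing entries independently, so (6) covers this too. At density $1/D$, use the triangle inequality.

(b) Give each index one of $m$ colors uniformly at random. This writes a pattern of density $\pi$ as a sum of $m$ patterns of density $\pi/m$. Divide all bumps by $m$.

(c) Keep each index with probability $q=\eta/(2\kappa)$. The expected off-diagonal sum over kept indices is at most $q^2\kappa h^2D$. Hence the expected number of kept indices that violate the bound is at most $qD/2$. Deleting them leaves at least $qD/2$ indices in expectation. ∎

### A.2. Proof of Lemma 2

Replacing $G(z)$ by $(G(z)-G(-z))/2$ preserves the hypotheses, so assume that $G$ is odd. Let $G=\sum_kG_k$ be its orthogonal (Hoeffding) decomposition by degree. Oddness gives
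$$G_1(z)=\sum_iz_ig_i,\qquad g_i=\mathbb E[z_iG(z)]/\pi,\qquad\|g_i\|_x\le2.$$

**Norm of the linear part** By John's theorem, $\|\cdot\|_x$ is within a factor $\sqrt n$ of a Hilbert norm. Orthogonality therefore gives $\mathbb E\|G_k\|_x\le2\sqrt n$.

For $\rho\in[0,1]$, the vector $\sum_k\rho^kG_k(z)$ is the mean of $G(z')$, where $z'$ keeps each entry of $z$ with probability $\rho$ and resamples it otherwise. Its norm is thus at most 2. Let $m=\lceil\log_22n\rceil$ and $P_z(\rho)=\sum_{k\le m}\rho^kG_k(z)$. Then
$$\mathbb E\sup_{0\le\rho\le1/2}\|P_z(\rho)\|_x\le2+2\sqrt n\,2^{-m}\le3.$$
Markov's polynomial inequality states that $|P'(0)|\le4m^2\sup_{[0,1/2]}|P|$ for real polynomials of degree at most $m$. It extends to vector polynomials by applying a norming functional. Since $P_z'(0)=G_1(z)$,
$$\mathbb E\Big\|\sum z_ig_i\Big\|_x\le12m^2.\tag7$$

**Selecting bumps** By (2) and Bessel's inequality,
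$$\sum_i\Big[g_i(i)-\frac{|g_i|^2}{2\kappa b}\Big]\ge\frac{bn}2.$$
Each term is at most $\kappa b/2$, so at least $n/(2\kappa)$ terms are at least $b/4$. For these indices, $g_i(i)\ge b/4$ and $|g_i|^2\le2\kappa b\,g_i(i)\le8\kappa g_i(i)^2$.

Restrict to these indices, and set $v_i=hg_i/g_i(i)$ with $h=b/(48m^2)$. The multipliers are at most $1/(12m^2)$, so (6) and (7) give (ii). Lemma 1(c), with $8\kappa$ in place of $\kappa$ and $\eta=1/4$, gives (i) on at least $n/(256\kappa^2)$ indices. ∎

## Appendix B. Confidence Statements: Proofs

By Bernstein's inequality, our choice of $\tau$ ensures $\tau\ge16/a^2$ and
$$\mathbb P(|\bar y-u|\ge a/4)\le\pi/2\qquad\text{for all }u\in[0,1].\tag8$$
The function $\psi_i^+$ is nondecreasing and $\psi_i^-$ is nonincreasing. Put $\varphi_i^\pm=(\psi_i^\pm-\pi/2)_+$. By (8), $\varphi_i^+$ vanishes for $u\le\theta_i+a/4$, and $\varphi_i^-$ vanishes for $u\ge\theta_i-a/4$.

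### B.1. Proof of Theorem 1

Let $\sigma_s=2^sa/4$ for $0\le s<S$, where $S=\lfloor\log_2(4/a)\rfloor+1\lesssim L$. For plot $i$, the *upper window* of scale $\sigma_s$ is the set of $u>\theta_i$ with
$$\sigma_s\le\max(|u-\theta_i|,\sigma_0)<2\sigma_s.$$
*Lower windows* are defined in the same way with $u\le\theta_i$. These $2S$ windows partition $[0,1]$.

Let $\Phi_i$ consist of $\psi_i^\pm$ and of the functions $1_W$ and $\varphi_i^\pm1_W$ for all windows $W$. It has at most $CL$ members, all with values in $[0,1]$.

**Step 1: a stable time.** Let $\nu_{i,k}$ be the posterior law of $\lambda_i$ after $k$ batches. By Jensen's inequality, the potential
$$\frac1{|U|}\sum_{i\in U}\sum_{\phi\in\Phi_i}\mathbb E\log(\nu_{i,k}(\phi)+\pi)$$
is nonincreasing in $k$. Its range is at most $CL^2$. Choose $k<J$ such that it drops by at most $CL^2/J$ from $k$ to $k+1$. Let $Y$ be the data of the first $k$ batches, and write $\nu_i=\nu_{i,k}$.

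Let $\nu_i'$ be the posterior given $Y$ and any variable generated from $Y$, the next batch and independent randomness. Define
$$e_i=\sum_{\phi\in\Phi_i}\frac{|\nu_i'(\phi)-\nu_i(\phi)|}{\nu_i(\phi)+\pi}.$$
For fixed $i$ and $\phi$, the ratio $\rho=(\nu_i'(\phi)+\pi)/(\nu_i(\phi)+\pi)$ has mean one. Therefore
$$(\mathbb E|\rho-1|)^2\le4\,\mathbb E(\sqrt\rho-1)^2\le-4\,\mathbb E\log\rho.$$
By Jensen's inequality again, $-\mathbb E\log\rho$ is at most the drop of the corresponding term of the potential. Cauchy–Schwarz now gives
$$\frac1{|U|}\sum_i\mathbb Ee_i\le\eta:=CL^{3/2}/\sqrt J.\tag9$$
The constant in $J$ makes $\eta L^7$ as small as we wish.

Suppose, for a contradiction, that a uniformly drawn plot is ambiguous given $Y$ with probability more than $1/2$.

**Step 2: a common scale.** For an ambiguous plot $i$, choose a window $Q$ with $\nu_i(Q)\ge1/(2S)$. Suppose that $Q$ is a lower window; the other case is symmetric throughout. Since $\nu_i(\varphi_i^+)\ge p_i^+/2$, some upper window $P$ has $\nu_i(\varphi_i^+1_P)\ge p_i^+/(2S)$.

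Call the larger of the scales of $P$ and $Q$ the *scale of the plot*. There is a deterministic $\sigma$ such that a uniformly drawn plot is ambiguous with scale $\sigma$ with probability at least $1/(2S)$. For such a plot,
$$\sigma\le u-u'\le4\sigma\qquad\text{whenever }u\in P,\ \varphi_i^+(u)>0,\ u'\in Q.\tag{10}$$

**Step 3: surprises form a pattern.** Let $X=(X_1,\dots,X_n)$ be the draws of the next batch. From now on, a subscript $j$ refers to plot $X_j$, and $\lambda=(\lambda_j)_{j\le n}$. Let $\bar y_j$ be the mean of the first $\tau$ observations of draw $j$.

If $X_j$ is ambiguous, define $w_j$ with independent coins:

- if $\bar y_j>\theta_j+a/2$, set $w_j=1$ with probability $\pi/(2p_j^+)$;
- if $\bar y_j<\theta_j-a/2$, set $w_j=-1$ with probability $\pi/(2p_j^-)$;
- in all remaining cases, set $w_j=0$.

If $X_j$ is not ambiguous, let $w_j$ be an independent pattern entry. Given $(Y,X)$, each $w_j$ has the law of a pattern entry. The entropy of $w$ is therefore at most $n\pi\log(2e/\pi)$.

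Moreover, $\mathbb E[w_j\mid Y,X,\lambda]=\chi_j(\lambda_j)$, where
$$\chi_j=\frac\pi2\Big(\frac{\psi_j^+}{p_j^+}-\frac{\psi_j^-}{p_j^-}\Big)$$
for ambiguous plots and $\chi_j=0$ otherwise. Each $\chi_j$ is nondecreasing.

The draw $X_j$ is uniform and independent of the rate function, of $Y$, and of all data attached to the other draws. So (9) gives $\mathbb Ee_j\le\eta$ for any posterior based on $Y$, $X$ and variables generated from those other data.

Apply this to $w_1,\dots,w_{j-1}$. The conditional law of $w_j$ is then within total variation $\pi e_j$ of a pattern entry. Successive maximal couplings, using fresh randomness, give an exact pattern $z$, independent of $(Y,X)$, with
$$\mathbb E|z-w|^2\le4\eta\pi n.\tag{11}$$

**Step 4: the pattern moves the posterior mean little.** Choose an integer $m$ with $t:=1/(m\sigma^2)\le1/n$. We have $mt\le\tau$. By thinning the last $\tau$ observations of each draw and adding independent Poisson noise, we can generate vectors $V_1,\dots,V_m$. Given the rates, their entries $V_l(j)$ are independent $\mathrm{Poisson}(t(1+\lambda_j))$ variables, independent of $w$. Put
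$$\mathcal B_l=(Y,X,V_1,\dots,V_l),\qquad g_l=\mathbb E[\lambda\mid\mathcal B_l,w]-\mathbb E[\lambda\mid\mathcal B_l].$$

For laws $P_1,P_2$ and a function $f$, Cauchy–Schwarz and the bound of the squared Hellinger distance by the divergence give
$$(P_1f-P_2f)^2\le2(P_1f^2+P_2f^2)\,\mathrm{KL}(P_1\|P_2).$$
Apply this to the laws of $V_{l+1}$ given $(\mathcal B_l,w)$ and given $\mathcal B_l$. Their means differ by $tg_l$. Take $f=\langle v,\cdot\rangle$ for a unit vector $v$ along $g_l$. For any rates, $f$ has second moment at most $2t+4t^2n\le6t$. Hence
$$t\,\mathbb E|g_l|^2\le24\,I(w;V_{l+1}\mid\mathcal B_l).$$
By the chain rule, these informations sum to at most the entropy of $w$. So for some $l<m$, the vector $g=g_l$ satisfies
$$\mathbb E|g|^2\le CL\sigma^2\pi n.\tag{12}$$

**Step 5: the move correlates with the pattern.** By the definition of $g$,
$$\mathbb E\langle g,w\rangle=\sum_j\mathbb E\,\mathrm{Cov}(\chi_j(\lambda_j),\lambda_j\mid\mathcal B_l).$$
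Fix $j$. Let $\nu'$ be the posterior of $\lambda_j$ given all of $\mathcal B_l$ except $y=(V_1(j),\dots,V_l(j))$. Let $P_u$ be the law of $y$ when $\lambda_j=u$, and let $\bar P=\int P_u\,\nu'(du)$. Averaged over $y$, the $j$-th covariance equals
$$\frac12\iint(\chi_j(u)-\chi_j(u'))(u-u')\sum_y\frac{P_u(y)P_{u'}(y)}{\bar P(y)}\ \nu'(du)\,\nu'(du').\tag{13}$$
The integrand is nonnegative. By Cauchy–Schwarz, the inner sum is at least
$$\Big(\sum_y\sqrt{P_u(y)P_{u'}(y)}\Big)^2=e^{-lt(\sqrt{1+u}-\sqrt{1+u'})^2}\ge e^{-(u-u')^2/(4\sigma^2)}.$$

Suppose that $X_j$ is ambiguous with scale $\sigma$. For $u\in P$ and $u'\in Q$, monotonicity and (8) give $\chi_j(u)-\chi_j(u')\ge\pi\varphi_j^+(u)/(2p_j^+)$. Keep only the pairs in $P\times Q$ and $Q\times P$, and use (10). Then (13) is at least
$$\frac{e^{-4}\sigma\pi}2\cdot\frac{\nu'(\varphi_j^+1_P)}{p_j^+}\cdot\nu'(Q).$$
Each of the last two factors is at least $1/(2S)-2e_j$, where $e_j$ now refers to $\nu'$.

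As in Step 3, $\mathbb Ee_j\le\eta$. So $e_j>1/(8S)$ has probability at most $8S\eta\le1/(4S)$. With probability at least $1/(4S)$, the plot therefore has scale $\sigma$ and both factors are at least $1/(4S)$. We conclude that
$$\mathbb E\langle g,w\rangle\ge2b\pi n,\qquad b=c\sigma/L^3.\tag{14}$$

**Step 6: bumps.** Write (12) as $\mathbb E|g|^2\le\kappa b^2\pi n$, with $\kappa=CL^7\ge1$. Choose the constant in $J$ so that $\eta\le1/(4\kappa)$. Then (11), (14) and Cauchy–Schwarz give $\mathbb E\langle g,z\rangle\ge b\pi n$.

Let $G=\mathbb E[g\mid X,z]$. It has the same correlation with $z$ and no larger second moment. Since $z$ is independent of $X$, some value of $X$ satisfies (2). Let $x$ be the covariates of these draws. The vector $g$ is a difference of two averages of members of $\mathcal F$, so Assumption 1 gives $\|G\|_x\le2$.

Choose the constant in $n$ so that $n\ge256\kappa^2D$. We have $\log n\lesssim L$ and $\sigma\ge a/4$. Lemmas 2 and 1(a) therefore give $\alpha(D,\pi)\gtrsim a/L^5$. This contradicts the hypothesis when its constant is small enough. ∎

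### B.2. Proof of Corollary 1

Repeat the following at most $\lceil\log_2(1/\pi)\rceil$ times on the unanswered plots, using the current posterior as the prior.

If at most $n$ plots remain, observe each $\tau$ times, compare its empirical mean with its threshold, and stop. By (8), each answer is wrong with probability at most $\pi/2$.

Otherwise, run the $k$ batches of Theorem 1. Answer "low" if $p_i^+<\pi$, and otherwise "high" if $p_i^-<\pi$. By (8), such an answer has posterior probability at most $\pi/(1-\pi/2)\le2\pi$ of being wrong.

Each repetition at least halves the expected number of unanswered plots. At the end, at most $\pi|U|$ remain in expectation, and we answer them arbitrarily. ∎

## Appendix C. Proof of Theorem 2

### C.1. Upper Bounds

**Reduction to a prior** Fix the layout, and take a finite $B^{-2}$-net of the possible rate vectors in the maximum norm. Under two neighboring vectors, all $B$ observations can be coupled to agree except with probability $1/B$. So $R$ and $Br$ change by at most 3.

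Randomized policies give a convex set of risk vectors on the net. By the minimax theorem, it suffices to bound the Bayes risk under every prior on the net.

**Parameters** Let $D=\lfloor\Psi^2/B\rfloor+1\le N+1$, so that $\Psi<\sqrt{BD}\le\Psi+\sqrt B$. If $D\le N$, then (1) forces $\alpha(D,1/K)\le\sqrt{D/B}$. If $D>N$, every set of plots has at most $n$ members, and no condition on $\alpha$ is needed.

Let $\varepsilon\ge CL^{17}\sqrt{D/B}$, with $C$ large. In a phase with margin $a\ge\varepsilon$ and density $\pi=\varepsilon/(aK)$, we have $L\ge\log(eD/(a\pi))$. For $D\le N$, Lemma 1 gives
$$\alpha(D,\pi)\le\lceil a/\varepsilon\rceil\,\alpha(D,1/K)\le ca/L^5.$$
So Corollary 1 applies in every phase, conditionally on the past.

**Wrong answers** For the analysis, let the loop of Algorithm 1 finish even if the horizon is reached. Let $\tilde\lambda_i$ be the point nearest to $\lambda_i$ in the last interval of plot $i$. It lies in all earlier intervals of that plot.

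An answer that is not wrong leaves the distance from $\lambda_i$ to its interval unchanged. A wrong answer increases it by at most $a$. There are at most $CL$ phases, so
$$\mathbb E\|\lambda-\tilde\lambda\|_1\le\sum_{\text{phases}}3a\pi N\lesssim L\varepsilon M.\tag{15}$$

**Count-regret** In each round, the regret for $\lambda$ exceeds that for $\tilde\lambda$ by at most $\|\lambda-\tilde\lambda\|_1$. It remains to bound the regret for $\tilde\lambda$.

At an elimination step, the $M'$-th largest active value of $\tilde\lambda$ lies in $[t,t+\ell]$. By induction, some optimal set for $\tilde\lambda$ contains all accepted plots and no rejected plot, and $M'$ stays between 1 and the number of active plots. The surviving values lie in $[t-\ell,t+2\ell]$. Each free sensor therefore loses at most $3\ell$ per round.

To schedule a batch, let $\omega$ be the largest multiplicity among its draws. Sort the draws by plot and deal them cyclically into $\max(\lceil n/M'\rceil,\omega)$ groups. Each group has at most $M'$ draws, all of distinct plots. Sense each group for $2\tau$ rounds. Place any spare free sensors on other active plots and ignore their data.

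This uses at most $2\tau(n+M+M\omega)$ free sensor-rounds. Every multiplicity is binomial with mean at most one, so $\mathbb E\omega\le\log N+2$. Direct observations are scheduled in the same way. A phase thus uses at most $CL^{33}(D+M)/a^2$ free sensor-rounds in expectation, each costing at most $12a$.

After the loop, $\ell<4\varepsilon$. Summing over phases and adding (15), the Bayes count-regret is at most
$$CL^{33}(D+M)/\varepsilon+CL\varepsilon B.$$
Taking $\varepsilon=CL^{17}\sqrt{(D+M)/B}$ proves the upper bound in (4) for a fleet, and hence for the one-off protocol. The upper bound in (3) follows from
$$R^+-R\le M\,\mathbb E\max_i(Z_i-T\lambda_i)\lesssim LM\sqrt T.$$

**Identification** Take $\varepsilon=CL^{17}\sqrt{D/B}$ and run the comparisons on all plots, without elimination. This takes at most a constant times $L^{33}D/\varepsilon^2$ observations, which is at most $B$ for large $C$. Name the $M$ plots with the largest left endpoints. By (15), the error is at most $4\varepsilon+CL\varepsilon$. This is the upper bound in (5).

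### C.2. Lower Bounds

Sizes below $160000$ contribute at most $400\sqrt B$ to (1). So consider a bump system of size $D_0\in[160000,N]$, height $h_0$ and density $1/K$. We show that $R_*$ and $Br_*$ are at least $c\min\{Bh_0,\sqrt{BD_0}\}$.

By Lemma 1(c) and rescaling, we get $D\ge10^{-4}D_0\ge16$ bumps with
$$h=\frac{\min\{h_0,\sqrt{D/B}\}}{200},\qquad\sum_{i\ne j}v_i(j)^2\le10^{-4}h^2.$$
At every density up to $\pi=\max(1/K,1/D)$, their expected norm in (ii) is at most $1/200$. Put $m=\pi D\in[1,D/2]$ and $\beta=\pi/2$.

**Layout** Assign point $x_j$ to $n_j\in\{\lfloor N/D\rfloor,\lceil N/D\rceil\}$ plots, and let $s_j=\min(1,n_j/M)$. Considering the cases $D\ge K$ and $D<K$ shows that $\sum_js_j=1/\pi$ and $s_j\le2/m$.

Let $q_j$ be the share of the budget that the learner spends on point $j$. For identification, let it be the share of named plots with this covariate. In all protocols, $q$ is a probability vector with $q_j\le s_j$, so $|q|^2\le2/m$.

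**Prior** Let $\zeta_i$ be independent $\mathrm{Bernoulli}(\beta)$ variables, and let $u=\sum_i(\zeta_i-\beta)v_i$. Give point $j$ the rate $\frac12+u_j$, clipped to $[\frac14,\frac34]$.

The difference of two independent copies of $\zeta$ is a pattern of density at most $\pi$. By Jensen's inequality, $\mathbb E\|u\|_x\le1/200$. The event $E=\{\|u\|_x<1/4\}$ therefore has probability at least $0.98$. On $E$, no clipping occurs, and the rates come from a member of $\mathcal F$.

Write $u=h(\zeta-\beta\mathbf 1)+\xi$. Then $\mathbb E|\xi|^2\le10^{-4}h^2m/2$. For any random $q$ as above, this gives $\mathbb E|\langle q,\xi\rangle|\le0.01h$.

**The benchmark** Let $W=\sum_js_j\zeta_j$. Some set of $M$ plots has shares $q^\circ$ with $\langle q^\circ,\zeta\rangle=\min(1,W)$. We have $\mathbb EW=1/2$ and $\mathrm{Var}\,W\le1/m$. Since $\min(1,W)\ge W-W^2/4$,
$$\mathbb E\langle q^\circ,\zeta\rangle\ge\frac7{16}-\frac1{4m}.$$

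**The learner** Let $P_i^0$ and $P_i^1$ be the laws of the history given $\zeta_i=0$ and $\zeta_i=1$. Let $t_j$ be the number of observations of point $j$. For rates in $[\frac14,\frac34]$, the Poisson divergence is at most four times the squared difference of the rates. Convexity and the chain rule give
$$\sum_i\mathrm{KL}(P_i^0\|P_i^1)\le4\sum_{i,j}\mathbb E[t_j\mid\zeta_i=0]\,v_i(j)^2\le\frac4{1-\beta}\sum_j\mathbb Et_j\sum_iv_i(j)^2\le6h^2B.$$
By Pinsker's inequality, the average of $\mathrm{TV}(P_i^0,P_i^1)$ over $i$ is at most $0.01$. Since $\beta s_i\le1/D$,
$$\mathbb E\langle q,\zeta\rangle\le\beta\sum_i\big(\mathbb Eq_i+s_i\,\mathrm{TV}(P_i^0,P_i^1)\big)\le\frac m{2D}+0.01.$$

**Conclusion** On $[1,D/2]$, convexity gives $\frac1{4m}+\frac m{2D}\le\frac14+\frac1{32}$. Therefore
$$\mathbb E\big[1_E\langle q^\circ-q,u\rangle\big]\ge h\Big(\frac5{32}-0.01-0.02-0.02\Big)\ge\frac h{10}.$$
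Some member of $\mathcal F$ thus forces $R\ge Bh/10$, or $r\ge h/10$ in the identification protocol. This proves the lower bounds in (4) and (5).

For (3), take $\lambda\equiv\frac12$ and form $M$ disjoint pairs of plots. The difference of the two totals in a pair has variance $T$ and fourth moment at most $4T^2$. Its mean absolute value is therefore at least $\sqrt T/2$. Choosing the larger total in each pair shows that $R^+\ge M\sqrt T/4$ for every policy. Combine this with $R^+\ge R$ and $\sqrt B\le M\sqrt T$. ∎

## Appendix D. Applications: Proofs

For a bump system, let $V$ be the matrix with columns $v_i$. By (i), $\operatorname{tr}V=hD$ and $\|V\|_F^2\le\frac54h^2D$.

### D.1. Proof of Proposition 1

Put $m=\max(1,\pi D)$. The vectors $v_i=he_i$, where $e_i$ are the coordinate vectors, show that $\alpha(D,\pi)\ge\sqrt{\mu(D)/m}$.

Conversely, take a bump system with $D\ge20$, and let $w=\pi\sum_i\|v_i\|_x^2$. The norm is Hilbertian. So $\|\sum z_iv_i\|_x$ has mean at most 1, second moment $w$, and fourth moment at most $3w^2+w$. Hölder's inequality gives $w^3\le3w^2+w$, so $w\le4$. Hence $\sum_i\|v_i\|_x^2\le4D/m$.

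Let $\Pi$ project onto the eigenvectors of the Gram matrix with eigenvalue above $h^2m/16$. Then $|(I-\Pi)v|^2\le\frac{h^2m}{16}\|v\|_x^2$, and so
$$hD=\operatorname{tr}\Pi V+\operatorname{tr}(I-\Pi)V\le h\sqrt{\tfrac54D\operatorname{rank}\Pi}+hD/2.$$
Thus $\operatorname{rank}\Pi\ge D/5$.

By restricted invertibility (Spielman and Srivastava, 2012), an orthogonal projection of rank $k$ in $\mathbb R^D$ has a principal submatrix of size $\lfloor k/4\rfloor$ with smallest eigenvalue at least $k/(4D)$. Therefore $\mu(\lfloor D/20\rfloor)\ge h^2m/320$. For $D<20$, use $h^2\le\mu(1)$. Substituting these bounds in (1) proves the claim. ∎

### D.2. Proof of Proposition 2

Here constants may depend on $s,p,d$. By Lemma 1(a), we may assume that $\pi\ge1/D$.

For the lower bound, use $D$ disjointly supported smooth bumps of height $h$ and width of order $D^{-1/d}$. A signed sum of $j$ of them has seminorm at most $ChD^{s/d}(j/D)^{1/p}$. By Jensen's inequality, $h=cD^{-s/d}\pi^{-1/p}$ is admissible.

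For the upper bound, take a bump system, and assume that $D$ is large, since otherwise $h\le1$ suffices. We use the partition theorem of Birman and Solomjak (1967): for a finite measure $\nu$ on the unit cube, $b>0$ and an integer $m\ge1$, there is a partition into at most $m$ cubes $Q$ with
$$\mathrm{vol}(Q)^b\,\nu(Q)\le C(b,d)\,m^{-1-b}\,\nu([0,1]^d).$$
Let $k$ be the dimension of the polynomials of degree below $s$. Apply the theorem to the counting measure of the points, with $b=sp/d-1$ and $m=\lfloor D/(100k)\rfloor$.

Let $\omega_Q$ be the uniform distance on $Q$ from $g$ to these polynomials. The Sobolev–Poincaré inequality bounds it by $C\,\mathrm{vol}(Q)^{s/d-1/p}$ times the seminorm of $g$ on $Q$. Writing $Q(j)$ for the cube containing $x_j$, we get
$$\sum_j\omega_{Q(j)}^p\lesssim D^{1-sp/d}\,|g|_{s,p}^p.\tag{16}$$

Let $\Pi$ be the orthogonal projection of $\mathbb R^D$ onto the value vectors of piecewise polynomials. It is block diagonal, with blocks of rank at most $k$, and $\operatorname{tr}\Pi\le D/100$. Cauchy–Schwarz gives
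$$\sum_j\|\Pi e_j\|_1\le\sqrt k\,D,\qquad\sum_j|\langle v_j,\Pi e_j\rangle|\le hD/8.$$
So some set $A$ of at least $D/2$ indices has $\|\Pi e_j\|_1\le4\sqrt k$ and $\langle v_j,(I-\Pi)e_j\rangle\ge h/2$.

Put $u=\sum_iz_iv_i$ and $y=\sum_{j\in A}z_j(I-\Pi)e_j$. Then $\mathbb E\langle u,y\rangle\ge\pi hD/4$. On the other hand, $(I-\Pi)e_j$ is supported on the points in $Q(j)$ and annihilates polynomials there. Apply (16) to a nearly norm-minimal interpolant of $u$. Hölder's inequality gives
$$\langle u,y\rangle\lesssim\|z\|_1^{1-1/p}D^{1/p-s/d}\|u\|_x.$$

Conditioning on $z_j\ne0$ and using (ii) and (6) shows that $\mathbb E[\|z\|_1\|u\|_x]\le2\pi D$. Together with $\mathbb E\|u\|_x\le1$, Hölder's inequality yields
$$\pi hD\lesssim(\pi D)^{1-1/p}D^{1/p-s/d}.$$
Hence $h\lesssim D^{-s/d}\pi^{-1/p}$. Balancing the two terms in (1) gives the formula for $D_*$. ∎
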